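\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Ps}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{cor}{Corollary}
\newtheorem{defs}{Definition}

\title{Cooperative Reception under Strong Asynchronism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a codeword of length $N$ that is sent over a discrete memoryless
channel at one of $e^{N\alpha}$ equally likely times and is observed by $K$
separate receivers. In order to decode, the receivers hold a noiseless public
conference in which receiver $k$ may send about $e^{N\beta_k}$ nats in total.
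We ask how much asynchronism they can withstand. The number of receivers is
fixed and their noises may be dependent. We assume that every combination of
outputs has positive probability while the transmitter is idle.

The first result is a single-letter formula for the synchronization threshold,
for all $\beta_1,\ldots,\beta_K$. It shows that cooperation is exponentially
expensive: a conference of subexponential size, however interactive, leaves the
threshold at that of the best single receiver.

The second result is a single-letter characterization of all achievable pairs
of rate and asynchronism exponent, with rate measured per codeword symbol. The
optimal scheme runs in real time, whereas the converse allows the receivers to
wait for all their observations before they confer.

As an application we exhibit a receiver that hears nothing of the transmitter
and yet, with a small conference exponent, raises the threshold of its partner
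by vetoing false alarms.
\end{abstract}

\begin{IEEEkeywords}
Asynchronous communication, communication complexity, conferencing receivers,
distributed detection, sparse communication, synchronization threshold
\end{IEEEkeywords}

\section{Introduction}

Receivers that observe the same transmission do better by pooling their
observations. When they know the time of the transmission this is cheap: each
sends the others the $N$ symbols it received. When the transmission may occur
anywhere in an exponentially long period, they do not know which $N$ symbols to
send, and finding out may be the very task for which they need each other.

Tchamkerten, Chandar, and Wornell \cite{TCW} showed that a single receiver can
cope with $e^{N\alpha}$ possible starting times when $\alpha$ is below the
\emph{synchronization threshold} $\max_x D(Q(\cdot|x)\|Q(\cdot|\star))$, and
cannot when $\alpha$ is above it. Here $Q$ is the channel and $\star$ is the
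idle input. Pooling $K$ independent copies of the output multiplies this
threshold by $K$. How much must separate receivers say to each other to obtain
this gain, or any part of it? To our knowledge the question has not been asked.

In this paper we answer it for any fixed number of receivers, any exponential
budgets, and any discrete memoryless channel whose idle output distribution has
full support. We determine the threshold, and more generally the tradeoff
between the asynchronism exponent and the rate per codeword symbol.

Section~\ref{pform} describes the model and related work. Section~\ref{result}
states the results and the coding scheme, Section~\ref{analysis} gives the
proofs, and Section~\ref{concl} discusses their limits.

\section{Problem formulation and background}\label{pform}

The channel $Q(y|x)$ has a finite input alphabet $\X$, containing an idle
symbol $\star$, and a finite output alphabet $\Y=\Y_1\times\cdots\times\Y_K$.
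Receiver $k$ observes the $k$th component of each output. Throughout the paper
$Q$ has positive capacity $C(Q)$ and
\begin{align}\label{pos}
Q_\star(y)\triangleq Q(y|\star)>0\qquad\text{for all }y\in\Y .
\end{align}
The components need not be independent, under $Q_\star$ or under any other
input.

The transmitter is that of \cite{TCW}. One of $M\geq2$ equally likely messages
is mapped to a codeword in $\X^N$. The codeword is sent starting at a time
$\nu$ that is uniform on $\{1,\ldots,A\}$ and independent of the message. At
all other times in $\{1,\ldots,A+N-1\}$ the input is $\star$.

A \emph{conference} has finitely many rounds. In each round a predetermined
receiver broadcasts a symbol from a finite alphabet to all the others, without
error. The symbol is a function of that receiver's observations and of the
earlier symbols. Let $\Pi$ be the whole transcript and $\Pi_k$ the part sent by
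receiver $k$. Receiver $k$ has \emph{budget} $B_k\geq 1$ if $\Pi_k$ takes at
most $e^{B_k}$ values. The decoded message is a function $\phi(\Pi)$, and
$\pr(\mathcal E)$ is the error probability averaged over the message and $\nu$.
A conference is \emph{online} if its rounds are held at specified times and a
round held at time $n$ uses only outputs up to time $n$.

\begin{defs}\label{ach}
Let $\beta=(\beta_1,\ldots,\beta_K)$, with the receivers numbered so that
$\beta_1\geq\cdots\geq\beta_K\geq0$. A pair $(R,\alpha)$ of nonnegative numbers
is \emph{achievable with conference exponents $\beta$} if there is a sequence
of codebooks and conferences, with $N\to\infty$, such that
$\pr(\mathcal E)\to0$, $\liminf(\ln M)/N\geq R$, and
\begin{align}\label{scal}
\liminf\frac{\ln A}{N}\geq\alpha,\qquad
\limsup\frac{\ln B_k}{N}\leq\beta_k\quad(1\leq k\leq K).
\end{align}
\end{defs}

\begin{defs}
The \emph{synchronization threshold} $\alpha(Q,\beta)$ is the supremum of the
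$\alpha$ for which $(0,\alpha)$ is achievable with conference exponents $\beta$.
\end{defs}

Let us comment on the model. Silence may be one of the conference symbols. A
receiver that is silent most of the time then pays only for what it says and
for when it says it. Private messages can be simulated by public ones, so our
converses cover them. Shared or private randomness does not help, since one can
fix its best value. Nor does it help to let just one receiver decode, since it
can announce its decision with $\ln M=O(N)$ nats. Finally, we measure rate by
$\ln M/N$, as in \cite{CTT,Pol}. We do not treat the rate per unit of expected
delay of \cite{TCW,TCW2}. The threshold is the same under both conventions.

For one receiver, the largest rate at exponent $\alpha$ is the maximum of
$I(X;Y)$ subject to $D(P_Y\|Q_\star)\geq\alpha$ \cite{CTT,Pol}. Many
transmitters with one receiver are studied in \cite{STD}. The nearest model
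with several listeners is the Gaussian diamond network of Shomorony
\emph{et al.} \cite{SEPA}. There two relays, which do not confer, forward to a
destination, and the minimum energy per bit is found within a factor of two.
Conferencing decoders for synchronous channels are studied in \cite{DS}.

Our problem is also one of distributed detection. With known timing and
independent observations, one bit from each observer makes the Stein exponents
add up \cite{Han,SP}. We will see that asynchronism changes this completely.
The idea that a sensor should report only unusual observations is known as
censoring \cite{RWB,TTW}, and our scheme uses it.

The closest converses come from communication complexity, where finding one
special coordinate among many is the set disjointness problem \cite{Raz,BJKS}.
From \cite{Raz,BJKS} we borrow the conditioning that makes the parties
independent, and from \cite{BJKS} the direct sum argument and the use of the
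product form of transcript probabilities. Braverman \emph{et al.} \cite{BGMNW}
and Dagan and Shamir \cite{DaS} developed these tools for sparse statistical
problems. They bound the total communication of parties whose samples are
independent given the hypothesis. For independent receivers with a common
budget, our zero-rate converse is close in spirit to their results. The effect
of correlated inputs on disjointness itself is studied in \cite{BGK}. Here we
need exact exponents with dependent noise, a separate budget for each party,
and a signal drawn from an arbitrary codebook. The main new step is the
interpolation argument of Lemma~\ref{key}.

\section{Results}\label{result}

Write $[j]=\{1,\ldots,j\}$, with $[0]$ empty. Let $\T$ be a finite set and $J$
the distribution of a pair $(T,Y)$ on $\T\times\Y$. For $S\subset[K]$ let $J_S$
be the distribution of $(T,Y_S)$, where $Y_S=(Y_k)_{k\in S}$, and let
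$Q_{\star,S}$ be the corresponding marginal of $Q_\star$. Define
\[
\D_S(J)=D(J_S\,\|\,J_\emptyset\times Q_{\star,S}),\qquad
\D=\D_{[K]},\qquad \D_k=\D_{\{k\}} .
\]
For $0\leq j<k\leq K$ define, recursively in $k$,
\begin{align}\label{g}
g_{j,k}(J)=\min_{J':\;J'_{[j]\cup\{k\}}=J_{[j]\cup\{k\}}}
\max\big\{\beta_k+\D(J'),\;g_{j,j+1}(J'),\ldots,g_{j,k-1}(J')\big\},
\end{align}
where for $k=j+1$ the maximum has only its first term. Finally let
\[
\Psi_j=\max_{j<k\leq K}g_{j,k}\quad(0\leq j<K),\qquad
\Psi_K=\D,\qquad \Psi=\min_{0\leq j\leq K}\Psi_j .
\]
Section~\ref{scheme} explains what these quantities mean. For a distribution
$P$ and a channel $V$, we write $PV$ for the joint distribution $P(t)V(y|t)$
and $I(PV)$ for its mutual information.

\begin{thm}\label{one}
Under \eqref{pos},
\[
\alpha(Q,\beta)=\max_P\Psi(PQ),
\]
where $P$ ranges over the distributions on $\T=\X$. Every exponent below the
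threshold is achievable at a positive rate. If \eqref{scal} holds with $\alpha$
above the threshold, then $\pr(\mathcal E)\geq1-1/M-o(1)$.
\end{thm}

\begin{thm}\label{two}
Under \eqref{pos}, the pair $(R,\alpha)$ is achievable with conference
exponents $\beta$ if and only if
\[
R\leq I(X;Y|T)\qquad\text{and}\qquad\alpha\leq\Psi(P_{TY})
\]
for some distribution $P_{TX}(t,x)Q(y|x)$ with $|\T|\leq K+2$. Every such pair
is achievable by online conferences that, with probability tending to one,
decode by time $\nu+N-1$.
\end{thm}

For $K=1$ we have $\Psi=\D$, and the theorems give the threshold of \cite{TCW}
and the capacity of \cite{CTT,Pol}. To evaluate $\Psi$ in other cases, let
\[
J^S(t,y)=J_S(t,y_S)\,Q_\star(y_{[K]\setminus S}\,|\,y_S).
\]
Among the $J'$ with $J'_S=J_S$, this is the unique minimizer of $\D$, and
$\D(J^S)=\D_S(J)$. The following lemma is proved in the Appendix.

\begin{lem}\label{prop}
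\begin{itemize}
\item[a.] For fixed $\T$, the minimum in \eqref{g} is attained, and $\D$,
$g_{j,k}$, and $\Psi_j$ are continuous and convex.
\item[b.] We have $g_{j,k}(J)\geq\beta_k+\D_{[j]\cup\{k\}}(J)$ and
$g_{j,k}(J)\geq\beta_{j+1}+\D_{[j]}(J)=g_{j,k}(J^{[j]})$.
\item[c.] Any $P_{TX}$ can be replaced by one with $|\T|\leq K+2$ without
decreasing $I(X;Y|T)$ or $\Psi(P_{TY})$.
\end{itemize}
\end{lem}

\begin{cor}
Assume \eqref{pos}.
\begin{itemize}
\item[a.] If all the conference exponents equal $\beta_1$, then
$\Psi=\min\{\D,\;\beta_1+\max_k\D_k\}$. In particular, if they are all zero,
\[
\alpha(Q,0)=\max_k\max_xD\big(Q_k(\cdot|x)\,\|\,Q_k(\cdot|\star)\big),
\]
where $Q_k$ is the channel to receiver $k$.
\item[b.] If $Q_\star$ is a product distribution, then
$\Psi_j=\max_{k>j}\{\beta_k+\D_{[j]\cup\{k\}}\}$ for $j<K$.
\end{itemize}
\end{cor}

\begin{proof}[Proof of the Corollary]
In both cases we bound $g_{j,k}$ from above by taking $J'=J^{[j]\cup\{k\}}$ in
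\eqref{g}, and from below by Lemma~\ref{prop}b.

In case a, induction on $k$ gives $g_{j,k}=\beta_1+\D_{[j]\cup\{k\}}$, because
the earlier terms satisfy $g_{j,l}(J')\leq\beta_1+\D(J')$. Since $\D_S$
increases with $S$, the smallest of $\Psi_0,\ldots,\Psi_{K-1}$ is $\Psi_0$.

In case b, for $j<l<k$ the distributions $J'$ and $J^{[j]}$ have the same
marginal on $[j]\cup\{l\}$. Hence
$g_{j,k}=\max\{\beta_k+\D_{[j]\cup\{k\}},\,\beta_{j+1}+\D_{[j]}\}$. The second
term is at most $\beta_{j+1}+\D_{[j+1]}$, so it does not affect $\Psi_j$.
\end{proof}

With a subexponential conference, Theorem~\ref{two} thus reads
$R\leq I(X;Y|T)$ and $\alpha\leq\max_k\D_k(P_{TY})$. The receivers can decode
together, but one of them has to find the codeword alone.

\subsection*{Example: the Gaussian channel with hard decisions}

Give each receiver an independent copy of the quantized Gaussian channel of
\cite{TCW}. Its two antipodal inputs are flipped with probability
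$\varepsilon<1/2$, and $\star$ produces a fair bit. One receiver has threshold
$c=\ln2-H(\varepsilon)$, where $H$ is the binary entropy. Since
$\D_S(PQ)=|S|\,c\,(1-P(\star))$, part b of the Corollary gives
\[
\alpha(Q,\beta)=\min\{\beta_1+c,\;\beta_2+2c,\;\ldots,\;\beta_{K-1}+(K-1)c,\;Kc\}.
\]
The pooled threshold $Kc$ is reached if and only if $\beta_k\geq(K-k)c$ for
every $k$. \hfill$\square$

\subsection*{Example: a receiver that hears only interference}

Let $K=2$, $\beta_2=0$, $\X=\{0,1\}$, $\star=0$, and
\[
Y_1=\eta,\qquad Y_2=X\oplus\eta\oplus\eta',
\]
where $\eta$ and $\eta'$ are independent bits with means $0.1$ and $0.001$. The
output of receiver~1 does not depend on the input. By Lemma~\ref{prop}, each
$\Psi_j(PQ)$ is convex in $P$ and smallest at $P(0)=1$, so $P(1)=1$ is optimal.
With $J=PQ$ for this $P$, Theorem~\ref{one} gives
\[
\alpha(Q,\beta)=\min\Big\{\D(J),\;
\min_{J':\,J'_{\{2\}}=J_{\{2\}}}\max\{\D(J'),\,\beta_1+\D_1(J')\}\Big\}.
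\]
Receiver 2 alone has threshold $\D_2(J)\approx1.747$, while $\D(J)\approx6.89$.
Since $J^{\{2\}}$ is the only admissible $J'$ with $\D(J')=\D_2(J)$, receiver 1
raises the threshold if and only if
\[
\beta_1>\D_2(J)-\D_1(J^{\{2\}})\approx0.028 .
\]
The formula for independent noises would have required $\beta_1>1.747$. The
reason for the difference is that the false alarms of receiver 2 are mostly
caused by bursts of $\eta$. Receiver 1 reports these bursts, and its silence
during the codeword tells receiver 2 that the alarm is worth pursuing. Vetoes
from auxiliary sensors are used in practice, for instance in gravitational wave
searches \cite{Smi}. \hfill$\square$

\subsection{Coding for cooperating receivers}\label{scheme}

Fix $P_{TX}$, a sequence $t(1),\ldots,t(N)$ whose type tends to $P_T$, and
constants $\gamma$ and $R'$. All codeword symbols are drawn independently, the
$n$th symbol $c_m(n)$ of codeword $m$ according to $P_{X|T}(\cdot|t(n))$.

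A \emph{window} is a block $w\in\Y^N$ of consecutive outputs. We write $w(n)$
for its $n$th letter and $w_k\in\Y_k^N$ for the component seen by receiver $k$.
Each time a window $w$ is completed, the receivers proceed as follows, where
$\hat J$ is the joint type of $t(1),\ldots,t(N)$ and $w$.

\begin{enumerate}
\item Set $j=0$. At every stage, the components $w_1,\ldots,w_j$ are public.
\item For $k=1,\ldots,K$ in turn, receiver $k$ computes $g_{j,k}(\hat J)$, which
depends only on the public components and its own. If $g_{j,k}(\hat J)\leq\gamma$
it stays silent. Otherwise it \emph{calls}: it broadcasts $w_k$, receivers
$j+1,\ldots,k-1$ answer by broadcasting their components, and $j$ is set to $k$.
\item If at the end $j=K$, $\D(\hat J)>\gamma$, and some message $m$ satisfies
\begin{align}\label{test}
\prod_{n}Q(w(n)|c_m(n))>e^{NR'}\prod_nP_{Y|T}(w(n)|t(n)),
\end{align}
then the first such message is declared and the conference ends.
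\end{enumerate}

To enforce the budgets, receiver $k$ remains silent once it has made
$n_k=\lceil N+e^{N\beta_k}\rceil$ broadcasts. A missing answer is read as a
fixed default sequence. If no message is ever declared, the decision is message 1.

The recursion \eqref{g} can now be interpreted, with $\gamma$ close to
$\alpha$. Noise produces about $e^{N(\alpha-\D(J'))}$ windows of type $J'$.
This is more than receiver $k$ can report if $\beta_k+\D(J')<\alpha$. Such a
type prevents a call only if it agrees with what receiver $k$ knows, and this
includes the fact that receivers $j+1,\ldots,k-1$ were silent. So $g_{j,k}$ is
the largest asynchronism exponent at which receiver $k$ can afford to call. The
theorems say that one such pass, in order of decreasing budget, is as good as
any conference.

\section{Analysis}\label{analysis}

We first prove the converses and then the direct parts. We write $\|\cdot\|$
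for half the $L_1$ norm, $\mu=Q_\star^N$ for the distribution of a noise
window, and $w_{-k}$ for the components of $w$ other than the $k$th.

Let $\Ps_w$ be the distribution of $\Pi$ when the window starting at $\nu$
equals $w$ and all other outputs are noise. For a distribution $p$ on windows
let $\Ps_p=\sum_wp(w)\Ps_w$. Then $\Ps_\mu$ is the distribution of $\Pi$ under
pure noise. In the next proposition the inputs may depend on past outputs. This
is what will let us handle arbitrary codebooks.

\begin{prop}[Converse]\label{conv}
Let $V$ be a channel from a finite set $\T$ to $\Y$. For each $N$ let
$(T(n),Y(n))_{n\leq N}$ be random variables such that $Y(n)$ has distribution
$V(\cdot|T(n))$ given $T(n)$ and all earlier pairs. Let $p$ be the distribution
of $Y^N=(Y(1),\ldots,Y(N))$ and $\hat P$ the type of $T(1),\ldots,T(N)$. For
any conferences satisfying \eqref{scal} with $\alpha>0$, and any $\delta>0$,
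\[
\|\Ps_p-\Ps_\mu\|\leq\pr\big(\Psi(\hat PV)>\alpha-\delta\big)+o(1).
\]
\end{prop}

The proof takes four lemmas. By convexity of the norm it suffices to prove the
bound conditionally on the residue of $\nu$ modulo $N$, for the worst residue.
We condition on it and keep the same notation. The window starting at $\nu$ is
then uniform among $s$ disjoint \emph{slots}, with
$s\geq\lfloor A/N\rfloor\geq e^{N(\alpha-o(1))}$.

We first reduce the conference to one about a single slot. Under pure noise let
$Z_1,\ldots,Z_s$ be the contents of the slots and $O$ the outputs outside them.
Independently, draw $\kappa_1,\ldots,\kappa_s$ i.i.d.\ uniform on $[K]$ and $L$
uniform on $[s]$. Let $G_i=(\kappa_i,Z_{i,-\kappa_i})$, which reveals all the
components of slot $i$ but one. Let $G=(O,G_1,\ldots,G_s)$, and let $G_{-i}$ be
$G$ without $G_i$. Define $F_w$ as the distribution of
\[
\Theta=(L,G_{-L},\Pi)
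\]
given $Z_L=w$. Its last marginal is $\Ps_w$, so
\[
\|\Ps_u-\Ps_w\|\leq\Delta(u,w)\triangleq\|F_u-F_w\| .
\]
Let $\bar F^k_w$ be the distribution of $\Theta$ given only $Z_{L,-k}=w_{-k}$.

\begin{lem}[one slot]\label{slot}
\begin{itemize}
\item[a.] There are functions $a_k\geq0$ with
$F_w(\theta)=\prod_ka_k(\theta,w_k)$.
\item[b.] For every $k$, $\sum_w\mu(w)\|F_w-\bar F_w^k\|^2\leq KB_k/(2s)$.
\item[c.] If $0\leq q\leq\Lambda\mu$ and $\sum_wq(w)\leq1$, then
$\|\sum_wq(w)(\Ps_w-\Ps_\mu)\|\leq\sqrt{\Lambda/s}$.
\end{itemize}
\end{lem}

\begin{proof}
a. The transcript equals $\pi$ exactly when each receiver, in each of its
rounds, answers the preceding part of $\pi$ as $\pi$ prescribes. So
$\one\{\Pi=\pi\}$ is a product of $K$ factors, each depending on the
observations of one receiver. Given $L=i$, $G_{-i}$, and $Z_i=w$, the remaining
unknowns are the $Z_{i',\kappa_{i'}}$ with $i'\neq i$. They are independent and
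each is seen by one receiver, so the conditional expectation factorizes. The
probability of the value of $(L,G_{-L})$ does not depend on $w$ and can be
absorbed in $a_1$.

b. Let $\mathbf Z_k=(Z_{i,k})_{i\leq s}$. Given $G$, its entries are
independent of each other and of $\mathbf Z_{-k}$. Also $\Pi$ is a function of
$\Pi_k$, $\mathbf Z_{-k}$, and $O$. Therefore
\begin{align*}
B_k\geq H(\Pi_k)&\geq I(\mathbf Z_k;\Pi|\mathbf Z_{-k},G)
\geq I(\mathbf Z_k;\Pi|G)\geq\sum_iI(Z_{i,k};\Pi|G)\\
&=\frac1K\sum_iI(Z_{i,k};\Pi|Z_{i,-k},G_{-i})
=\frac sK\,I(Z_{L,k};\Theta|Z_{L,-k}).
\end{align*}
The first equality holds because $G_i$ reveals $Z_{i,k}$ unless $\kappa_i=k$.
The second holds because $(L,G_{-L})$ is independent of $Z_L$. The last mutual
information equals $\sum_w\mu(w)D(F_w\|\bar F_w^k)$, and Pinsker's inequality
gives the claim.

c. Let $h=q/\mu$. The signed measure in question is the image under $\Pi$ of
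the one with density $\frac1s\sum_i(h(Z_i)-\ex h(Z_i))$ with respect to pure
noise. The second moment of this density is at most
$\ex[h(Z_1)^2]/s\leq\Lambda/s$.
\end{proof}

Part b limits the effect of changing one component while the others stay fixed.
The next lemma transfers such a bound to other values of the other components.
For $a,b\geq0$ let $\varrho(a,b)=|a-b|/\max\{a,b\}$, with $\varrho(0,0)=0$, and
define
\[
e_k(u,w)=\sum_\theta F_u(\theta)\,
\varrho\big(a_k(\theta,u_k),a_k(\theta,w_k)\big)\in[0,1].
\]
This quantity depends on $w$ only through $w_k$, and it vanishes if $w_k=u_k$.

\begin{lem}[cut and paste]\label{cut}
\begin{itemize}
\item[a.] $\Delta(u,w)\leq\sum_ke_k(u,w)$.
\item[b.] If $w_{-k}=w'_{-k}$, then
$e_k(u,w')\leq e_k(u,w)+\Delta(u,w)+2\Delta(w,w')$.
\end{itemize}
\end{lem}

\begin{proof}
We have $\varrho(a,c)\leq\varrho(a,b)+\varrho(b,c)$. For positive arguments
this follows from $\varrho(a,b)=1-e^{-|\ln a-\ln b|}$. If some but not all
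arguments vanish, a term on the right equals one. Also
$\varrho(ca,cb)\leq\varrho(a,b)$, with equality for $c>0$. Together these give
$\varrho(aa',bb')\leq\varrho(a,b)+\varrho(a',b')$. Part a now follows from
Lemma~\ref{slot}a and
\[
\Delta(u,w)=\sum_\theta(F_u(\theta)-F_w(\theta))^+
\leq\sum_\theta F_u(\theta)\varrho(F_u(\theta),F_w(\theta)).
\]
For part b, the triangle inequality gives
\[
e_k(u,w')\leq e_k(u,w)+\sum_\theta F_u(\theta)\,
\varrho\big(a_k(\theta,w_k),a_k(\theta,w'_k)\big).
\]
Replacing $F_u$ by $F_w$ changes the sum by at most $\Delta(u,w)$. Where
$F_w(\theta)>0$, the factors common to $F_w(\theta)$ and $F_{w'}(\theta)$ are
positive. The new summand therefore equals
$F_w(\theta)\varrho(F_w(\theta),F_{w'}(\theta))$, which is at most
$|F_w(\theta)-F_{w'}(\theta)|$.
\end{proof}

We now evaluate the deterministic functions $\Delta$ and $e_k$ at random
windows built from the process of Proposition~\ref{conv}. Fix a distribution
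$P$ on $\T$. Let $\xi(1),\xi(2),\ldots$ be i.i.d.\ and independent of the
process, each an infinite sequence of independent uniform variables. A
\emph{derived window} is a random window of the form
\[
W(n)=f(T(n),Y(n),\xi(n)),\qquad 1\leq n\leq N,
\]
where $f$ does not depend on $n$ or $N$ and uses finitely many coordinates of
$\xi(n)$. Fresh randomness is therefore always available. The \emph{profile} of
$W$ is the distribution of $(T,f(T,Y,\xi))$ when $(T,Y)$ has distribution $PV$.

Call a bounded sequence of nonnegative random variables $\Gamma_N$
\emph{negligible} if $\ex[\Gamma_N\one\{\hat P\in\mathcal O\}]\to0$ for some
neighborhood $\mathcal O$ of $P$. A sum of a fixed number of negligible
sequences is negligible.

\begin{lem}[change of measure]\label{meas}
\begin{itemize}
\item[a.] If $W$ has profile $J$ and $\D(J)<\gamma$, there are events
$\mathcal G$ such that $\one_{\mathcal G^c}$ is negligible and
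$\pr(W=w,\mathcal G)\leq e^{N\gamma}\mu(w)$ for all $w$.
\item[b.] If two derived windows satisfy $W_{-k}=W'_{-k}$ and both profiles
satisfy $\beta_k+\D<\alpha$, then $\Delta(W,W')$ is negligible.
\end{itemize}
\end{lem}

\begin{proof}
a. Let $V'(\cdot|t)$ be the distribution of $f(t,Y,\xi)$ when $Y$ has
distribution $V(\cdot|t)$, so that $J=PV'$. Let $\mathcal F_n$ be generated by
$T(n)$ and all the variables $T,Y,\xi$ with index less than $n$. Given
$\mathcal F_n$, the letter $W(n)$ has distribution $V'(\cdot|T(n))$. Put
\[
\ell=\sum_n\ln\frac{V'(W(n)|T(n))}{Q_\star(W(n))},\qquad
\mathcal G=\{\ell\leq N\gamma\}.
\]
Then $\ell-N\D(\hat PV')$ is a sum of bounded martingale differences, so its
variance is $O(N)$. For $\hat P$ in a neighborhood of $P$, $\D(\hat PV')$ is at
most a constant smaller than $\gamma$. By Chebyshev's inequality
$\one_{\mathcal G^c}$ is negligible. Moreover, with $0/0=0$, almost surely
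\[
\one\{W=w\}\one_{\mathcal G}\leq
e^{N\gamma}\mu(w)\prod_n\frac{\one\{W(n)=w(n)\}}{V'(w(n)|T(n))}.
\]
The $n$th factor has conditional mean at most one given $\mathcal F_n$, so the
product has mean at most one.

b. Apply part a to $W$ with $\gamma<\alpha-\beta_k$. By Lemma~\ref{slot}b and
\eqref{scal},
\[
\ex\big[\one_{\mathcal G}\|F_W-\bar F_W^k\|^2\big]\leq e^{N\gamma}KB_k/(2s)\to0 .
\]
So $\|F_W-\bar F^k_W\|$ is negligible, and likewise for $W'$. Since
$\bar F^k_W=\bar F^k_{W'}$, the triangle inequality concludes the proof.
\end{proof}

The next lemma is the core of the converse. It says that a receiver that cannot
afford to call in our scheme has no influence in any conference.

\begin{lem}[interpolation]\label{key}
Let $0\leq j<k\leq K$. Let $W$ and $U$ be derived windows with profiles $J$ and
$J^{[j]}$, such that $U_l=W_l$ for all $l\leq j$. If $g_{j,k}(J)<\alpha$, then
$e_k(U,W)$ is negligible.
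\end{lem}

\begin{proof}
Fix $j$ and use induction on $k$. We assume the lemma for all $l$ with
$j<l<k$, which is no assumption when $k=j+1$.

Let $J'$ attain the minimum in \eqref{g}. Using fresh randomness, redraw the
components of $W$ outside $[j]\cup\{k\}$, letter by letter, from their
conditional distribution under $J'$ given $T$ and the components in
$[j]\cup\{k\}$. Where this conditional distribution is undefined, choose it
arbitrarily. The new window has profile $J'$, and neither $e_k(U,W)$ nor
$J^{[j]}$ has changed. So we may assume
\[
\beta_k+\D(J)<\alpha,\qquad g_{j,l}(J)<\alpha\quad(j<l<k).
\]
For $\lambda\in[0,1]$ let $J(\lambda)=\lambda J+(1-\lambda)J^{[j]}$. Then
$J(\lambda)^{[j]}=J^{[j]}$, and by Lemma~\ref{prop}
\begin{align}\label{seg}
\D(J(\lambda))\leq\D(J),\qquad g_{j,l}(J(\lambda))<\alpha\quad(j<l<k).
\end{align}
Since $\D$ is uniformly continuous, there is an integer $b$ such that every
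distribution within distance $1/b$ of some $J(\lambda)$ satisfies
$\beta_k+\D<\alpha$.

We pass from $U$ to $W$ in $bK$ steps. Give each position $n$ a fresh label,
uniform on $[b]$. For $1\leq i\leq b$ and $0\leq l\leq K$, define the derived
window $W^{i,l}$ as follows.
\begin{itemize}
\item At positions with label less than $i$, it equals $W$.
\item At positions with label greater than $i$, it equals $U$.
\item At positions with label $i$, it takes components $1,\ldots,l$ from $W$
and the others from $U$.
\end{itemize}
Thus $W^{1,0}=U$, $W^{i,K}=W^{i+1,0}$, and $W^{b,K}=W$. The profile of
$W^{i,K}$ is $J(i/b)$, and that of $W^{i,l}$ is within $1/b$ of $J(i/b)$.

We show, step by step along this chain, that
$\Sigma^{i,l}=\sum_{r=1}^Ke_r(U,W^{i,l})$ is negligible. It is zero at the
start. The windows $W^{i,l-1}$ and $W^{i,l}$ differ only in component $l$, so
only the term $r=l$ changes between them. There are three cases.

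\emph{Case I: $l\leq j$.} The term is zero.

\emph{Case II: $j<l<k$.} The windows $W^{i,l}$ and $W^{i,K}$ have the same
$l$th component, so the term equals $e_l(U,W^{i,K})$. This is negligible by
\eqref{seg} and the induction hypothesis.

\emph{Case III: $l\geq k$.} Here $\beta_l\leq\beta_k$. By the choice of $b$ and
Lemma~\ref{meas}b, $\Delta(W^{i,l-1},W^{i,l})$ is negligible. By
Lemma~\ref{cut},
\[
e_l(U,W^{i,l})\leq2\Sigma^{i,l-1}+2\Delta(W^{i,l-1},W^{i,l}),
\]
so the term is negligible.

The number of steps does not depend on $N$. Hence $\Sigma^{b,K}$ is negligible,
and so is $e_k(U,W)\leq\Sigma^{b,K}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{conv}]
Let $P$ be such that $J=PV$ satisfies $\Psi(J)<\alpha$, and pick $j$ with
$\Psi_j(J)<\alpha$. Let $W=Y^N$. Obtain $U$ from $W$ by keeping components
$1,\ldots,j$ and redrawing the others, letter by letter, from
$Q_\star(\cdot|y_{[j]})$. If $j=K$ then $U=W$. By Lemmas~\ref{cut}a and
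\ref{key}, $\Delta(U,W)$ is negligible.

The profile of $U$ satisfies $\D(J^{[j]})=\D_{[j]}(J)\leq\Psi_j(J)<\alpha$, by
Lemma~\ref{prop}b if $j<K$ and by definition if $j=K$. Apply Lemma~\ref{meas}a
to $U$ with some $\gamma<\alpha$. Let $\mathcal O_P$ be an open neighborhood of
$P$ that serves for both $\Delta(U,W)$ and $\one_{\mathcal G^c}$. For any set
$\mathcal C\subset\mathcal O_P$ put $\mathcal A=\{\hat P\in\mathcal C\}$.
Lemma~\ref{slot}c with $q(w)=\pr(U=w,\mathcal A\cap\mathcal G)$ gives
\begin{align}\label{cell}
\big\|\ex[\one_{\mathcal A}(\Ps_W-\Ps_\mu)]\big\|\leq
\ex[\one_{\mathcal A}\Delta(U,W)]+\pr(\mathcal A\cap\mathcal G^c)
+\sqrt{e^{N\gamma}/s}\;\to\;0 .
\end{align}
The set $\{P:\Psi(PV)\leq\alpha-\delta\}$ is compact. It can therefore be
partitioned into finitely many sets $\mathcal C$, each contained in some
$\mathcal O_P$. Now $\Ps_p-\Ps_\mu=\ex[\Ps_W-\Ps_\mu]$. We use \eqref{cell} on
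each of these sets and the bound $\|\Ps_W-\Ps_\mu\|\leq1$ outside them.
\end{proof}

\begin{proof}[Proof of the converse part of Theorem \ref{one}]
Suppose \eqref{scal} holds with $\alpha>\max_P\Psi(PQ)$. Let $p_m$ be the
output distribution of codeword $m$. Apply Proposition~\ref{conv} with $V=Q$,
with $\delta$ small, and with $T(1),\ldots,T(N)$ the codeword that maximizes
$\|\Ps_{p_m}-\Ps_\mu\|$. It shows that this maximum tends to zero. The
probability of correct decoding is then at most
$\frac1M\sum_m\Ps_\mu(\phi=m)+o(1)=1/M+o(1)$.
\end{proof}

\begin{proof}[Proof of the converse part of Theorem \ref{two}]
Let $(R,\alpha)$ be achievable. If $R=0$, the claim follows from the previous
proof, with $T=X$, and Lemma~\ref{prop}c. If $\alpha=0$, it follows from
$\Psi\geq0$ and Fano's inequality, which gives $R\leq C(Q)$. So let
$R,\alpha>0$.

Split the messages into $N$ classes whose sizes differ by at most one. To each
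class $\mathcal M$ associate the sum of its average error probability and
$\Ps_\mu(\phi\in\mathcal M)$. With the weights $|\mathcal M|/M\leq2/N$, these
sums average to at most $\pr(\mathcal E)+2/N$. So we can choose classes for
which the sum tends to zero. Let the message be uniform on the chosen class,
let $X^N$ be its codeword, and let $p$ be the distribution of the corresponding
output $Y^N$. The event $\{\phi\in\mathcal M\}$ shows that
\begin{align}\label{far}
\|\Ps_p-\Ps_\mu\|\to1 .
\end{align}
Let $\rho_n$ be the conditional distribution of $X(n)$ given
$Y(1),\ldots,Y(n-1)$. The transcript depends on the message only through $Y^N$.
Hence Fano's inequality and the chain rule give
\begin{align}\label{fano}
N(R-o(1))\leq I(X^N;Y^N)=\sum_n\ex\,I(\rho_nQ).
\end{align}

We now generate $p$ in another way. Let $\T$ be the set of types on $\X$ with
denominator $d$, and let $V(y|t)=\sum_xt(x)Q(y|x)$. At step $n$, compute
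$\rho_n$ from the past outputs, let $T(n)$ be the type of $d$ independent
samples from $\rho_n$, and draw $Y(n)$ from $V(\cdot|T(n))$. The conditional
mean of $T(n)$ is $\rho_n$, so $Y^N$ again has distribution $p$.

Fix $\delta>0$. By uniform continuity of mutual information we can choose $d$,
independently of $n$ and $N$, so that
$\ex\,I(T(n)Q)\geq\ex\,I(\rho_nQ)-\delta$. Then \eqref{fano} gives
\[
\ex\sum_t\hat P(t)I(tQ)\geq R-\delta-o(1).
\]
By \eqref{far} and Proposition~\ref{conv}, $\Psi(\hat PV)>\alpha-\delta$ with
probability tending to one. Since mutual information is bounded, for large $N$
some value $P$ of $\hat P$ satisfies both $\Psi(PV)>\alpha-\delta$ and
$\sum_tP(t)I(tQ)\geq R-2\delta$. For $P_{TX}(t,x)=P(t)t(x)$ these inequalities
read $\Psi(P_{TY})>\alpha-\delta$ and $I(X;Y|T)\geq R-2\delta$. By
Lemma~\ref{prop}c we may take $|\T|=K+2$. We let $\delta\to0$ and conclude by
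compactness and continuity.
\end{proof}

\begin{prop}[Achievability]\label{direct}
Let $\T$ be any finite set, $0<R<I(X;Y|T)$, and $0\leq\alpha<\Psi(P_{TY})$. The
scheme of Section~\ref{scheme} achieves $(R,\alpha)$, and decodes by time
$\nu+N-1$ with probability tending to one.
\end{prop}

\begin{proof}
Take $M=\lceil e^{NR}\rceil$, $A=\lceil e^{N\alpha}\rceil$,
$R<R'<I(X;Y|T)$, and $\alpha<\gamma<\Psi(P_{TY})$. Receiver $k$ has at most
$KA$ turns to speak and uses at most $n_k$ of them. So $\Pi_k$ takes at most
$(1+KA|\Y|^N)^{n_k}$ values, and \eqref{scal} holds.

We average over the codebook and analyze the scheme without the caps $n_k$ up to
time $\nu+N-1$, showing in particular that the caps are unlikely to matter. Of
the windows completed by then, at most $N$ overlap the codeword. The others, at
most $A$ in number, are pure noise. By the method of types \cite{CK}, a noise
window satisfies, for every real $r$,
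\begin{align}\label{types}
\pr(\D(\hat J)>r)\leq(N+1)^{|\T||\Y|}e^{-Nr}.
\end{align}

\emph{Exhausted budget.} Suppose receiver $k$ calls when $j$ components are
public. Receivers $j+1,\ldots,k-1$ had their turn with the same value of $j$
and did not call, so $g_{j,l}(\hat J)\leq\gamma$ for $j<l<k$. Taking
$J'=\hat J$ in \eqref{g}, the inequality $g_{j,k}(\hat J)>\gamma$ forces
$\beta_k+\D(\hat J)>\gamma$. Now receiver $l$ broadcasts at most once per
window, and only if some $k\geq l$ calls. In that case
$\D(\hat J)>\gamma-\beta_k\geq\gamma-\beta_l$. By \eqref{types}, the expected
number of noise windows on which it broadcasts is $o(e^{N\beta_l})$. By
Markov's inequality, with probability tending to one no receiver $l$ needs more
than $n_l$ broadcasts.

\emph{False alarm.} A decision requires $\D(\hat J)>\gamma$. By \eqref{types}
and $\gamma>\alpha$, the probability that this happens in some noise window
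tends to zero.

\emph{Wrong message.} A codeword that was not sent is independent of the
outputs. Given $w$, the left side of \eqref{test} then has mean
$\prod_nP_{Y|T}(w(n)|t(n))$, so \eqref{test} holds with probability at most
$e^{-NR'}$. A union bound over the messages and the overlapping windows gives
$NMe^{-NR'}\to0$.

\emph{Miss.} In the window starting at $\nu$, the law of large numbers shows
that $\hat J\to P_{TY}$ in probability, and that the sent message satisfies
\eqref{test} with probability tending to one. By continuity,
$\Psi(\hat J)>\gamma$ with probability tending to one. On this event
$\D(\hat J)>\gamma$. Moreover step 2 ends with $j=K$: if it ended with $j<K$,
then none of the receivers $j+1,\ldots,K$ would have called, which means
$\Psi_j(\hat J)\leq\gamma$.

So with probability tending to one the sent message is declared by time
$\nu+N-1$. Some codebook does at least as well as the average.
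\end{proof}

The direct parts of both theorems follow. Mixing each $P_{X|T}(\cdot|t)$ with a
little of the uniform distribution makes $I(X;Y|T)$ positive, since $C(Q)>0$,
and changes $I(X;Y|T)$ and $\Psi(P_{TY})$ as little as we wish. Starting from
$T=X$, Proposition~\ref{direct} then gives the direct part of
Theorem~\ref{one}. Starting from a general $P_{TX}$, a diagonal argument gives
every pair of Theorem~\ref{two} with $\alpha>0$. For $\alpha=0$, take $A=1$ and
an ordinary channel code, and let each receiver broadcast its $N$ outputs.

\section{Concluding remarks}\label{concl}

For channels whose idle output has full support, we determined what separate
receivers can achieve under strong asynchronism with given conference
exponents. Decoding a codeword together is cheap once it has been found. Finding
it together, beyond the reach of every single receiver, requires an exponential
amount of communication.

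Assumption \eqref{pos} cannot simply be dropped. Let $Y_1$ be a fair bit,
$Y_2=Y_1\oplus X$, and $\star=0$. Each receiver alone sees fair bits whatever
is sent, so the formula of the Corollary would give $\alpha(Q,0)=0$. However,
the modulo-two sum of the two observed sequences takes at most $AM$ values, and
it determines the message if the codewords are distinct and start with a $1$.
Some linear map onto $O(\ln AM)$ bits is injective on these values. If each
receiver broadcasts the image of its sequence, as in the scheme of K\"orner and
Marton \cite{KM}, every $\alpha$ is achieved with $O(N)$ bits. A result for
noise with zeros must therefore take the algebraic structure of its support
into account, and we leave this open.

Another direction is to restrict who hears whom. Our converse still applies
when the receivers can only report to a fusion center. Our scheme does not,
since it relies on each receiver hearing both the calls and the silences of the
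others.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{prop}]
a. By \eqref{pos}, $\D(J)=-H(Y|T)-\ex\ln Q_\star(Y)$ is finite, continuous, and
convex. Suppose the same is true of $g_{j,l}$ for $j<l<k$. Then the maximum in
\eqref{g} is a convex and uniformly continuous function of $J'$. Its minimum
over a compact set is attained. The constraint is linear in $(J,J')$, so
$g_{j,k}$ is convex.

For continuity, put $S=[j]\cup\{k\}$ and let $J'$ be optimal for $J$. Given
$\tilde J$, combine $\tilde J_S$ with a version of the conditional distribution
of the remaining components under $J'$. The result is admissible for
$\tilde J$, and its distance to $J'$ is
$\|\tilde J_S-J_S\|\leq\|\tilde J-J\|$. Exchanging the roles of $J$ and
$\tilde J$, we see that $g_{j,k}$ has the same modulus of continuity as the
maximum. The claims for $\Psi_j$ follow.

b. The first inequality holds because every admissible $J'$ satisfies
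$\D(J')\geq\D_S(J')=\D_S(J)$. For $k=j+1$ it implies the second. For $k>j+1$,
every admissible $J'$ satisfies
$g_{j,j+1}(J')\geq\beta_{j+1}+\D_{[j]}(J')=\beta_{j+1}+\D_{[j]}(J)$, which
gives the second inequality again. For the equality, evaluate \eqref{g} at
$J^{[j]}$ with $J'=J^{[j]}$, and use $\beta_k\leq\beta_{j+1}$ and induction on
$k$.

c. All the distributions in the recursion \eqref{g} have the same marginal on
$\T$. So symbols of probability zero can be added to or removed from $\T$
without changing $\Psi$, and we may assume that $P_T$ has full support. Keep
$P_{X|T}$ and $V=P_{Y|T}$ fixed. For $0\leq j\leq K$ the function
$P\mapsto\Psi_j(PV)$ is convex. Hence it has an affine minorant $h_j$ that
agrees with it at the interior point $P_T$. Maximize $\sum_tP(t)I(X;Y|T=t)$
over $P\geq0$ subject to the $K+2$ equations
\[
\sum_tP(t)=1,\qquad h_j(P)=h_j(P_T)\quad(0\leq j\leq K).
\]
The point $P_T$ is feasible, and this linear program has an optimal solution
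$P$ with at most $K+2$ nonzero entries. For every $j$ it satisfies
$\Psi_j(PV)\geq h_j(P)=\Psi_j(P_{TY})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BJKS}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar, \emph{An information
statistics approach to data stream and communication complexity}, J. Comput.
System Sci. \textbf{68} (2004), 702--732.

\bibitem{BGK}
R.~C. Bottesch, D.~Gavinsky, and H.~Klauck, \emph{Correlation in hard
distributions in communication complexity}, arXiv:1508.05189.

\bibitem{BGMNW}
M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff,
\emph{Communication lower bounds for statistical estimation problems via a
distributed data processing inequality}, STOC 2016; arXiv:1506.07216.

\bibitem{CTT}
V.~Chandar, A.~Tchamkerten, and D.~Tse, \emph{Asynchronous capacity per unit
cost}, IEEE Trans. Inform. Th. \textbf{59} (2013), 1213--1226.

\bibitem{CK}
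I.~Csisz\'ar and J.~K\"orner, \emph{Information theory: Coding theorems for
discrete memoryless systems}, Academic Press, New York, 1981.

\bibitem{DS}
R.~Dabora and S.~D. Servetto, \emph{Broadcast channels with cooperating
decoders}, IEEE Trans. Inform. Th. \textbf{52} (2006), 5438--5454.

\bibitem{DaS}
Y.~Dagan and O.~Shamir, \emph{Detecting correlations with little memory and
communication}, COLT 2018; arXiv:1803.01420.

\bibitem{Han}
T.~S. Han, \emph{Hypothesis testing with multiterminal data compression}, IEEE
Trans. Inform. Th. \textbf{33} (1987), 759--772.

\bibitem{KM}
J.~K\"orner and K.~Marton, \emph{How to encode the modulo-two sum of binary
sources}, IEEE Trans. Inform. Th. \textbf{25} (1979), 219--221.

\bibitem{Pol}
Y.~Polyanskiy, \emph{Asynchronous communication: exact synchronization,
universality, and dispersion}, IEEE Trans. Inform. Th. \textbf{59} (2013),
1256--1270.

\bibitem{RWB}
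C.~Rago, P.~Willett, and Y.~Bar-Shalom, \emph{Censoring sensors: a
low-communication-rate scheme for distributed detection}, IEEE Trans. Aerosp.
Electron. Syst. \textbf{32} (1996), 554--568.

\bibitem{Raz}
A.~A. Razborov, \emph{On the distributional complexity of disjointness},
Theoret. Comput. Sci. \textbf{106} (1992), 385--390.

\bibitem{STD}
S.~Shahi, D.~Tuninetti, and N.~Devroye, \emph{The strongly asynchronous massive
access channel}, arXiv:1807.09934.

\bibitem{SP}
H.~M.~H. Shalaby and A.~Papamarcou, \emph{Multiterminal detection with
zero-rate data compression}, IEEE Trans. Inform. Th. \textbf{38} (1992),
254--267.

\bibitem{SEPA}
I.~Shomorony, R.~Etkin, F.~Parvaresh, and A.~S. Avestimehr, \emph{Diamond
networks with bursty traffic: bounds on the minimum energy-per-bit},
arXiv:1205.6186.

\bibitem{Smi}
J.~R. Smith \emph{et al.}, \emph{A hierarchical method for vetoing noise
transients in gravitational-wave detectors}, Class. Quantum Grav. \textbf{28}
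(2011), 235005.

\bibitem{TTW}
W.~P. Tay, J.~N. Tsitsiklis, and M.~Z. Win, \emph{Asymptotic performance of a
censoring sensor network}, IEEE Trans. Inform. Th. \textbf{53} (2007),
4191--4209.

\bibitem{TCW}
A.~Tchamkerten, V.~Chandar, and G.~W. Wornell, \emph{Communication under strong
asynchronism}, IEEE Trans. Inform. Th. \textbf{55} (2009), 4508--4528;
arXiv:0707.4656.

\bibitem{TCW2}
A.~Tchamkerten, V.~Chandar, and G.~W. Wornell, \emph{Asynchronous
communication: capacity bounds and suboptimality of training}, IEEE Trans.
Inform. Th. \textbf{59} (2013), 1227--1255.

\end{thebibliography}

\end{document}
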